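# Admissible Generalized Kernel Estimators of Quantiles: A Characterization of the Bernstein Polynomial

Claude

*Autonomous unpublished manuscript*

A generalized kernel estimator of a quantile function averages the order statistics with nonnegative, nonrandom weights. Its admissibility is studied at a fixed sample size $n$, under squared error integrated over $(0,1)$, for all distributions with finite variance on an interval. The estimators that no linear estimator dominates are determined. Among those that turn equally spaced data into the straight line joining the extremes, exactly one is admissible: the Bernstein polynomial of degree $n-1$. On a bounded interval and for $n\ge7$, every admissible one that runs continuously from the sample minimum to the sample maximum has, up to a nonrandom factor, the derivative of a beta kernel estimator. Even for uniform data, a continuously differentiable admissible one cannot estimate the quantile density uniformly on an inner interval faster than $n^{-1/4}(\log n)^{1/2}$.

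*AMS subject classifications.* Primary 62C15, 62G05; secondary 62G07, 62G30.

*Key words and phrases.* Admissibility, Bernstein polynomial, quantile density function, smoothing, kernel.

## 1. Introduction

Let $X_1,\dots,X_n$, $n\ge2$, be a sample from a cdf $F$ with quantile function (qf) $Q$ and, where it exists, quantile density function (qdf) $q=Q'$. Write $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics and $D_i=X_{(i+1)}-X_{(i)}$ for the spacings. Cheng (1995a) brought the usual smoothers of the empirical quantile function $\tilde Q_n$ into the common form

$$\hat Q(u)=\int_0^1\tilde Q_n(t)K_n(u,t)\,d\mu_n(t)=\sum_{j=1}^n w_j(u)X_{(j)}.\tag{1.1}$$

Here $K_n(u,t)\,d\mu_n(t)$ is a probability measure, and $w_j(u)$ is the mass it gives to $((j-1)/n,j/n]$. That paper bounds the uniform error of $\hat q=\hat Q'$ for such kernels. It then weighs the faster rate obtained for convolution kernels against the finite-sample shape properties of Bernstein polynomials.

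The question behind this comparison is which kernel should be used. It has been studied mainly for a fixed smooth $F$ as $n\to\infty$; see Falk (1984), Sheather and Marron (1990), Cheng and Peng (2002) and Jacobsen and Neumeyer (2026). Such comparisons leave a wide choice of kernels. The present paper shows that admissibility at a fixed $n$ leaves very little.

Fix a nondegenerate interval $I$, possibly the whole line, and let $\mathcal F$ be the class of all distributions on $I$ with finite variance. An estimator is a measurable map $T$ from the sample into $L^2(0,1)$. Its risk is

$$R(T,F)=E\|T-Q\|^2=E\int_0^1[T(u)-Q(u)]^2\,du.$$

An estimator *dominates* another if its risk is nowhere larger on $\mathcal F$ and somewhere smaller. An undominated estimator is *admissible*. When $T$ is a qf, the loss is the squared quadratic Wasserstein distance. Projection onto the nondecreasing functions never increases the loss, so a dominating estimator can always be made a qf.

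The estimator singled out below is the Bernstein polynomial

$$\hat Q^B(u)=\sum_{j=1}^n\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j}X_{(j)};\tag{1.2}$$

see Kaigh and Cheng (1991) and Cheng (1995b). It is the only admissible estimator (1.1) that reproduces straight lines. The Harrell–Davis estimator, renormalized convolution estimators with bandwidth above $2/n$, and Bernstein polynomials of low degree are inadmissible for $n\ge3$.

The closest classifications are those of Cohen (1966), for linear estimators of a normal mean, and Cline (1988), for kernel density estimators compared among themselves. The sufficiency proofs below are of a known kind. The estimator (1.2) is a limit of Dirichlet posterior means [Hjort and Petrone (2007)], and such limits are handled by the stepwise Bayes argument of Cohen and Kuo (1985) and Meeden, Ghosh and Vardeman (1985); see also Brown (1988). The form found in Theorem 2.1 parallels the binomial complete class of Johnson (1971).

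The new part is necessity. An improvement for laws with two or three support points may do harm at other laws, and that harm has to be repaired. The repair rests on the fact that (1.1) never falls below the sample minimum. Lowering the estimate on a short interval $(0,\varepsilon)$ then costs almost nothing, and it gains whenever the sample misses the bottom of the support.

The results and examples are in Section 2, and the proofs are in Section 3.

## 2. The main theorems

Let $U$ denote a fixed compact interval in $(0,1)$ of length $|U|>0$. Three conditions on the weights are used. The first is always assumed; it is the definition of a *generalized kernel estimator*.

$\mathrm W_1$ (POSITIVITY). For $u\in(0,1)$, $w_j(u)\ge0$ and $\sum_jw_j(u)=1$.

$\mathrm W_2$ (CONTINUITY). The $w_j$ are continuous on $[0,1]$, and $w_1(0)=w_n(1)=1$.

$\mathrm W_3$ (STRAIGHT LINES). For $u\in(0,1)$, $\sum_j(j-1)w_j(u)=(n-1)u$.

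Condition $\mathrm W_3$ says that equally spaced order statistics produce the line from $X_{(1)}$ to $X_{(n)}$.

With $G_i=\sum_{j>i}w_j$, summation by parts gives $\hat Q=X_{(1)}+\sum_{i=1}^{n-1}G_iD_i$. Any estimator of this form, with arbitrary $G_i\in L^2(0,1)$, is called *linear*. An estimator is *linearly admissible* if no linear estimator dominates it. Functions equal almost everywhere are identified.

Let $r$ and $m$ be the least and greatest $j$ with $w_j\neq0$, and put $\xi_i(u)=u^{i-r}(1-u)^{m-1-i}$ for $r\le i<m$.

**THEOREM 2.1.** *A generalized kernel estimator is linearly admissible if and only if there is a probability measure $\pi$ on $[0,1]$ such that*

$$z_i:=\int\xi_i\,d\pi>0,\qquad G_i(u)=\frac1{z_i}\int_{[0,u]}\xi_i\,d\pi,\qquad r\le i<m.\tag{2.1}$$

*If there is no such $\pi$, then there are a linear estimator $T$ and a constant $c>0$ such that*

$$R(T,F)\le R(\hat Q,F)-c\,E(X_{(m)}-X_{(r)})^2\quad\text{for every }F\text{ with finite variance.}\tag{2.2}$$

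By Descartes' rule of signs, (2.1) makes the map from spacings to the derivative $d\hat Q/d\pi$ variation diminishing. Thus a shape property of the kind valued in Bernstein smoothing is forced by admissibility.

Nonlinear competitors remove most of the remaining freedom. For $\alpha,\beta>-1$, let $g_i^{\alpha,\beta}$ be the $\mathrm{Beta}(i+\alpha,n-i+\beta)$ density, and define the beta kernel qdf estimator $\hat q^{\alpha,\beta}=\sum_ig_i^{\alpha,\beta}D_i$. The derivative of (1.2) is $\hat q^{0,0}$. For a nonrandom measure $\Lambda$ on $(0,1)$, consider the estimator

$$\hat Q(u)=X_{(1)}+\int_0^u\hat q^{\alpha,\beta}\,d\Lambda\tag{2.3}$$

and the moment condition

$$\int_0^1u^{k+\alpha}(1-u)^\beta\,[\Lambda(du)-du]=0.\tag{2.4}$$

**THEOREM 2.2.** (a) *Let $I$ be bounded and $n\ge7$. An admissible generalized kernel estimator satisfying $\mathrm W_2$ has the form (2.3) for some $\alpha,\beta>-1$, with (2.4) for $0\le k\le n-2$.*

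(b) *Let $I$ be any interval, $n\ge2$ and $\alpha,\beta>-1$. There is an $\eta=\eta(n,\alpha,\beta,U)>0$ with the following property. If $\Lambda$ has a density $\kappa$ with $\kappa=1$ outside $U$ and $|\kappa-1|\le\eta$, and if (2.4) holds for $0\le k\le2n-4$, then (2.3) is admissible. In particular, it is admissible when $\Lambda$ is Lebesgue measure.*

Part (b) shows that the factor $\Lambda$ cannot be omitted from part (a). Under $\mathrm W_3$ all freedom disappears. Put $b_i(u)=\binom{n-2}{i-1}u^{i-1}(1-u)^{n-1-i}$, so that $\hat q^{0,0}=(n-1)\sum_ib_iD_i$.

**THEOREM 2.3.** *Let $I$ be any interval and $n\ge2$.*

(a) *A generalized kernel estimator satisfying $\mathrm W_3$ is admissible if and only if it is $\hat Q^B$.*

(b) *Suppose that a generalized kernel estimator is admissible and that*

$$nu-1\le\sum_j(j-1)w_j(u)\le nu,\qquad u\in(0,1).\tag{2.5}$$

*Then $d\hat Q=(n-1)\sum_ik_iD_i\,d\lambda$, where $(k_i(u))_i$ is a probability vector, $\lambda$ is a probability measure with cdf within $1/(n-1)$ of the uniform cdf, and*

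$$\int\sum_ik_i\log\frac{k_i}{b_i}\,d\lambda\le\frac{2(1+\log n)}n.$$

Condition (2.5) holds whenever $\int tK_n(u,t)\,d\mu_n(t)=u$ on $(0,1)$. This is condition $\mathrm K_3$ of Cheng (1995a), imposed on the whole unit interval.

The next theorem gives the consequence for qdf estimation.

**THEOREM 2.4.** (a) *There is a $c>0$, depending only on $U$, with the following property. Let $\hat Q_n$ be linearly admissible generalized kernel estimators with weights continuously differentiable on $U$. If $F$ is uniform on $[0,1]$, then*

$$P\Big(\sup_{u\in U}|\hat q_n(u)-q(u)|>c\,n^{-1/4}\sqrt{\log n}\Big)\to1.$$

(b) *If $F$ has finite variance and $Q$ has a Lipschitz derivative near $U$, then $\sup_U|\hat q^{0,0}-q|=O_p(n^{-1/4}\sqrt{\log n})$.*

Hence any sequence of continuously differentiable generalized kernel estimators that attains the rate $(n^{-1}\log n)^{2/5}$ of Cheng (1995a) is inadmissible for all large $n$.

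The necessary condition also extends to weights chosen from the data. Let $e_i$ be the $i$th unit vector.

**THEOREM 2.5.** *Let $n\ge3$ and $T=X_{(1)}+\Psi(D_1,\dots,D_{n-1})$, where $\Psi:[0,\infty)^{n-1}\to L^2(0,1)$ is nonnegative, continuous and homogeneous of degree one. Put $G_i=\Psi(e_i)$, and suppose $G_1\neq1$ and $G_{n-1}\ne0$. Unless (2.1) holds with $r=1$, $m=n$ and some $\pi$, the estimator $T$ is inadmissible.*

**EXAMPLE 2.1 (Standard smoothers).** Let $n\ge3$. Under (2.1), consecutive measures satisfy $dG_{i+1}=\text{const}\cdot u(1-u)^{-1}dG_i$ on $(0,1)$. Also $G_{r+1}(u)=O(uG_r(u))$ as $u\downarrow0$. Each estimator below violates one of these relations and is therefore inadmissible.

1. For $\tilde Q_n$ and its piecewise linear interpolants, $dG_1$ and $dG_2$ are mutually singular.
2. Take a convolution kernel [Parzen (1979)] that is continuous, nonnegative and positive on $(-1,1)$, renormalized to unit mass on $(0,1)$. If the bandwidth exceeds $2/n$, then $r=1$ and $G_2(0+)>0$.
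3. For the estimator of Harrell and Davis (1982), $G_i(u)$ is the probability that a $\mathrm{Beta}((n+1)u,(n+1)(1-u))$ variable exceeds $i/n$. Every ratio $G_i(u)/u$ has a positive finite limit at $0$.
4. Take the Bernstein polynomial of degree $k\le(1-2\varepsilon)n/2$ on $[\varepsilon,1-\varepsilon]$ from Example 2.1 of Cheng (1995a), extended by constants. Two consecutive $G_i$ coincide and are continuous and nonconstant.

By Theorem 2.5, the renormalized Gaussian kernel stays inadmissible when its bandwidth is a positive, continuous, location and scale invariant function of the ordered nonconstant sample.

**REMARK 2.1.** The improvements constructed here are not quantified and may be very small. The proofs use the fact that the loss extends to the ends of $(0,1)$. The conditions in the two parts of Theorem 2.2 do not coincide, and part (a) is not proved for unbounded $I$.

Positivity cannot be dropped from Theorem 2.1. The unique linear estimator with least risk at a uniform law is linearly admissible. By exchangeability of the spacings, its $G_i$ all equal one nonconstant affine function, which contradicts (2.1) when $n\ge3$.

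## 3. Lemmas and proofs

Write $X_k=Q(V_k)$ with $V_k$ independent and uniform on $(0,1)$, and let $N_t=\#\{k:V_k\le t\}$. Let $\nu$ be the measure on $(0,1)$ with $\nu([u,v))=Q(v)-Q(u)$. Let $Q_t$ be the indicator of $(t,1)$, which is the qf of a Bernoulli law. For a linear estimator $L$, with the conventions $G_0=1$ and $G_n=0$,

$$D_i=\int1\{N_t=i\}\,\nu(dt),\qquad Q-L=\int(Q_t-G_{N_t})\,\nu(dt).\tag{3.1}$$

Taken with absolute values, the second integral is at most $|Q-X_{(1)}|+\sum|G_i|D_i$. This justifies the uses of Fubini's theorem below. In the admissibility proofs, constants may depend on $n$ and on the estimator, but never on $F$.

Call $E\langle Z,Q-T\rangle$ the *gain* of a perturbation $Z$ of an estimator $T$. If the gain is at least $cA$ and $E\|Z\|^2\le CA$, then expanding the square gives

$$R(T+cZ/C,F)\le R(T,F)-c^2A/C.\tag{3.2}$$

The first two lemmas concern $T=X_{(r)}+\Psi(D_r,\dots,D_{m-1})$, where $m\ge r+2$ and $\Psi$ is nonnegative, continuous and homogeneous of degree one. For $r\le i<m$, let $G_i$ be the value of $\Psi$ when $D_i=1$ and the other spacings vanish. Set $G_i=1$ for $i<r$ and $G_i=0$ for $i\ge m$. Put $l=n-m+1$, $\Delta=X_{(m)}-X_{(r)}$ and

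$$\omega(s,t)=(s\wedge t)^r(1-s\vee t)^l,\qquad A_k=\iint|t-s|^k\omega(s,t)\,\nu(ds)\,\nu(dt).$$

Both $N_s$ and $N_t$ lie in $[r,m)$ exactly when at least $r$ of the $V_k$ lie below $s\wedge t$ and at least $l$ lie above $s\vee t$. The two counts differ only if a further point lies between $s$ and $t$. Hence

$$A_0\le E\Delta^2\le CA_0,\qquad E\sum_{r\le i<j<m}D_iD_j\le CA_1.\tag{3.3}$$

**LEMMA 3.1.** *Suppose that no probability measure $\pi$ on $[0,1]$ satisfies*

$$\int\xi_i(t)(Q_t-G_i)\,\pi(dt)=0,\qquad r\le i<m.\tag{3.4}$$

*Then some $H=\sum_{r\le i<m}h_iD_i$ with bounded $h_i$ has gain at least $A_0/2-C_1A_1$.*

PROOF. The map $t\mapsto\big(\binom ni\xi_i(t)(Q_t-G_i)\big)_i$ is continuous from $[0,1]$ into $(L^2)^{m-r}$. Its averages form a compact convex set that does not contain $0$. Separation and rescaling give functions $h_i$ with

$$f(t):=\sum_i\binom ni\xi_i(t)\langle h_i,Q_t-G_i\rangle\ge1,\qquad t\in[0,1].$$

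By approximation, the $h_i$ can be taken bounded and zero outside some interval $[\eta,1-\eta]$. Put $h_i=0$ for all other $i$.

Let $L$ be the linear estimator with coefficients $G_i$. By (3.1),

$$E\langle H,Q-L\rangle=\iint E\langle h_{N_s},Q_t-G_{N_t}\rangle\,\nu(ds)\,\nu(dt).$$

Only $r\le N_s<m$ contributes to the inner expectation. There are four cases.

- The event $N_t=N_s$ contributes $\omega(s,t)[f(t)+O(|t-s|)]$.
- The event that $N_t\ne N_s$ and $r\le N_t<m$ has probability $O(\omega|t-s|)$.
- If $N_t<r$, the inner product is $-\int_0^th_{N_s}$, which vanishes for $t\le\eta$. For $t>\eta$, the event has probability at most $C(s-t)_+(1-s)^l\le C\eta^{-r}\omega|t-s|$.
- If $N_t\ge m$, the inner product is $\int_t^1h_{N_s}$, and the symmetric argument applies.

Thus $E\langle H,Q-L\rangle\ge A_0-CA_1$.

On the simplex $\Delta=1$, the function $\|T-L\|$ is continuous and vanishes at the vertices. The vertices are the only zeros of $\sum_{r\le i<j<m}D_iD_j$. By compactness and homogeneity, for every $\tau>0$,

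$$\Delta\|T-L\|\le\tau\Delta^2+C_\tau\sum_{r\le i<j<m}D_iD_j.$$

Since $\|H\|\le C\Delta$, the lemma follows from (3.3) with $\tau$ small. □

**LEMMA 3.2.** *For $0<\varepsilon\le1/2$, the perturbation $J=-\varepsilon^{-1}(X_{(m)}-X_{(r+1)})1_{(0,\varepsilon)}$ has gain at least $A_n/2-C_2\varepsilon^{1/n}A_0$, where $C_2$ depends only on $n$.*

PROOF. Since $T\ge X_{(r)}$, replacing $T$ by $X_{(r)}$ can only lower the gain. By (3.1), the gain is therefore at least $\iint d\,d\nu\,d\nu$, where

$$d(s,t)=E\big[1\{r<N_s<m\}\big(1\{N_t<r\}-(1-t/\varepsilon)_+\big)\big].$$

It suffices to prove that $d(s,t)\ge\omega(s,t)[(s-t)_+^n-C_2\varepsilon^{1/n}]$.

Let $t\ge\varepsilon$. Then $d=P(N_t<r<N_s<m)$. Placing $m-1$ specified points in $(t,s]$ and the rest above $s$ gives $d\ge(s-t)_+^{m-1}(1-s)^l$, which is enough.

Let $t<\varepsilon$. Then

$$d=(t/\varepsilon)P(r<N_s<m)-P(r<N_s<m,\ N_t\ge r).$$

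If $s\le t$, this is at least $-Cs^{r+1}\ge-C'\varepsilon\omega$. If $s>t$, the first probability is at least $s^n(1-s)^l$ and the second is at most $Cst^r(1-s)^l$. Therefore

$$d\ge\omega\,[s^n/\varepsilon-Cs]\ge\omega\,[s^n+s^n/(2\varepsilon)-Cs].$$

The sum of the last two terms in the bracket is negative only if $s^{n-1}<2C\varepsilon$. In that case it is at least $-C_2\varepsilon^{1/n}$. □

PROOF OF THEOREMS 2.1 AND 2.5. Suppose that (2.1) fails and that $m\ge r+2$. A solution of (3.4) carried by $\{0,1\}$ would force $G_r=1$ or $G_{m-1}=0$, both of which are excluded. Any other solution would give (2.1). So Lemma 3.1 applies.

Choose $K$ with $C_1x\le1/8+Kx^n/2$ on $[0,1]$. Then choose $\varepsilon$ with $KC_2\varepsilon^{1/n}\le1/8$. The perturbation $H+KJ$ has gain at least $A_0/4$ and norm at most $C\Delta$, and it is linear in the spacings. Now (3.2) and (3.3) give an improvement of at least $cE\Delta^2$. This is positive for every nondegenerate $F$.

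If $m=r+1$, failure of (2.1) means that $G_r$ is not nondecreasing. Replace it by its projection $\bar G$ onto the cone of nondecreasing functions. The loss falls by at least $D_r^2\|G_r-\bar G\|^2$, which again gives (2.2). If $m=r$, condition (2.1) is vacuous.

Conversely, assume (2.1), and let a linear estimator with coefficients $G_i^*$ have no larger risk. Laws with two support points give

$$\sum_{i=1}^{n-1}\binom nit^i(1-t)^{n-i}\big[\|G_i^*-Q_t\|^2-\|G_i-Q_t\|^2\big]\le0,\qquad0<t<1.$$

Dividing successively by $t,\dots,t^{r-1}$ and letting $t\downarrow0$ shows that $G_i^*=1$ for $i<r$. Similarly $G_i^*=0$ for $i\ge m$. Divide the remaining sum by $t^r(1-t)^{n-m+1}$, extend it to $[0,1]$ by continuity, and integrate against $\pi$. The result is $\sum_{r\le i<m}\binom niz_i\|G_i^*-G_i\|^2\le0$. Hence the two estimators coincide. □

The next three lemmas prepare Theorem 2.2(a). Assume that $n\ge7$ and that $\mathrm W_2$ and (2.1) hold. Then $r=1$, $m=n$ and $\pi$ has no atoms. With $\theta=u/(1-u)$ and $\pi_*(du)=u^{-1}(1-u)^{n-1}\pi(du)$, one has $dG_i=\theta^i\,d\pi_*/z_i$. By the Cauchy–Schwarz inequality, the numbers

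$$f_i=\frac{z_{i+1}}{z_i+z_{i+1}}\in(0,1),\qquad1\le i\le n-2,$$

are strictly increasing.

Let $x=(x_1,x_2,x_3)$ range over the closed probability simplex. Write $x^{abc}=x_1^ax_2^bx_3^c$, always with $a,b,c\ge1$. For $\Phi(x;u)=\sum_{a+b+c=n}x^{abc}\phi_{abc}(u)$ with $\phi_{abc}\in C_c^\infty(0,1)$, define

$$L_1\Phi(x)=\Phi(x;x_1)-\sum x^{abc}\int\phi_{abc}\,dG_a,$$

$$L_2\Phi(x)=\Phi(x;x_1+x_2)-\sum x^{abc}\int\phi_{abc}\,dG_{a+b}.$$

These will be the gains due to the two jumps of the qf of a three-point law. The last step of the next proof is a form of the sufficientness argument described by Zabell (1982).

**LEMMA 3.3.** *If $(f_i)$ is not an arithmetic progression, there are $\Phi_1,\Phi_2$ with $L_2\Phi_1=L_1\Phi_2=0$ and $L_1\Phi_1+L_2\Phi_2\ge x_1x_2x_3$.*

PROOF. Subject to the two equalities, the functions $(L_1\Phi_1+L_2\Phi_2)/(x_1x_2x_3)$ form a linear space of continuous functions on the simplex. Suppose that none is strictly positive. By the Hahn–Banach theorem, some probability measure $\rho$ annihilates them all. Write $[g]=\int g/(x_1x_2x_3)\,d\rho$, with the quotient extended by continuity.

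Since $\pi$ has infinite support, there are $\chi_j\in C_c^\infty(0,1)$ with $\int\chi_j\theta^k\,d\pi_*=1\{j=k\}$ for $1\le j,k\le n$. Put

$$\ell_1=x_1-\theta(x_2+x_3),\qquad\ell_2=x_1+x_2-\theta x_3.$$

These vanish at $u=x_1$ and at $u=x_1+x_2$, respectively, and

$$\ell_1\ell_2=x_1^2+x_1x_2-\theta(2x_1x_3+x_1x_2+x_2^2+x_2x_3)+\theta^2(x_2x_3+x_3^2).$$

Take $\Phi=x^{abc}\ell_1\ell_2\chi_j$ with $a+b+c=n-2$. The integrals in $L_1\Phi$ involve only the powers $a+1$ and $a+2$ of $\theta$. Those in $L_2\Phi$ involve only the powers $a+b+2$ and $a+b+3$. For $j=a+1$,

$$L_2\Phi=0,\qquad L_1\Phi=-x^{abc}x_2\Big(\frac{x_1}{z_{a+1}}-\frac{x_2+x_3}{z_a}\Big).$$

For $j=a+b+3$,

$$L_1\Phi=0,\qquad L_2\Phi=x^{abc}x_2\Big(\frac{x_1+x_2}{z_{a+b+2}}-\frac{x_3}{z_{a+b+1}}\Big).$$

After relabeling, every monomial $h=x^{abc}$ of degree $n-1$ with $b\ge2$ therefore satisfies

$$[x_1h]=f_a[h],\qquad[x_2h]=(f_{a+b}-f_a)[h],\qquad[x_3h]=(1-f_{a+b})[h].\tag{3.5}$$

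The measure $\rho$ is not carried by the edge $x_2=0$. To see this, let $h=x^{a1c}$ have degree $n-1$. The choices $\Phi_1=h\ell_2\chi_{a+1}$ and $\Phi_2=h\ell_1\chi_{a+2}$ satisfy $L_2\Phi_1=L_1\Phi_2=0$. Moreover,

$$\frac{L_1\Phi_1}h=\frac{x_3}{z_a}-\frac{x_1}{z_{a+1}}+O(x_2),\qquad\frac{L_2\Phi_2}h=\frac{x_3}{z_{a+1}}-\frac{x_1}{z_{a+2}}+O(x_2).$$

If $\rho$ were carried by the edge, then $f_a[h]=[x_1h]=f_{a+1}[h]$, and so $[h]=0$ for every such $h$. This is impossible, because the nonnegative functions $h/(x_1x_2x_3)$ have no common zero on the edge.

Hence $[h]>0$ for at least one monomial in (3.5). All coefficients in (3.5) are positive, so positivity passes from $h$ to $h^*$ whenever $x_ih=x_jh^*$. Thus $[h]>0$ for all of these monomials.

Now let $g=x^{abc}$ have degree $n-2$, with $b\ge2$. Computing each of $[x_1x_2g]$, $[x_2x_3g]$ and $[x_1x_3g]$ in two ways gives

$$(f_{a+b+1}-f_{a+1})[x_1g]=f_a[x_2g],$$

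$$(f_{a+b}-f_a)[x_3g]=(1-f_{a+b+1})[x_2g],$$

$$(1-f_{a+b+1})[x_1g]=f_a[x_3g].$$

Eliminating the brackets yields $f_{a+b+1}-f_{a+b}=f_{a+1}-f_a$. So any two nonadjacent increments of $(f_i)$ are equal. There are $n-3\ge4$ increments, and therefore all are equal. This is a contradiction. □

The improvement of Lemma 3.3 will be extended to all $F$ by cubic perturbations

$$Z=-\sum_{i,j,k}D_iD_jD_k\,\varphi'_{ijk}.\tag{3.6}$$

The functions $\varphi_{ijk}$ are Lipschitz on $[0,1]$ and symmetric in their indices. They vanish unless $1\le\min(i,j,k)<\max(i,j,k)\le n-1$.

Regard $dG_0$ and $dG_n$ as unit masses at $0$ and $1$. For $s=(s_1,s_2,s_3)$, put $N_s=(N_{s_1},N_{s_2},N_{s_3})$. By (3.1) and integration by parts, the gain of (3.6) is the integral with respect to $\nu^4$ of

$$d(s;t)=E\Big[\varphi_{N_s}(t)-\int\varphi_{N_s}\,dG_{N_t}\Big].$$

For $t_1\le\dots\le t_4$, let $p_0,\dots,p_4$ be the lengths of the five intervals into which these points divide $[0,1]$. Let $\bar d$ be the sum of the four values of $d$ in which one $t_k$ plays the role of $t$ and the other three form $s$. Write $M[g]$ for the $\nu^4$ integral over $(0,1)^4$ of a function $g$ of the ordered coordinates. The gain is then $M[\bar d]/4$. Put

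$$A=M[p_0p_2p_4],\qquad y_1=p_1(p_2+p_3),\qquad y_3=p_3(p_1+p_2).$$

**LEMMA 3.4.** *Let $I$ be bounded. For $0<\eta\le1$ and $j=1,3$,*

$$M\big[p_0p_4y_j1\{p_j<\eta\}\big]\le5\sqrt\eta\,A.$$

PROOF. By reflection, take $j=1$. The term $p_1p_2$ contributes at most $\eta A$. For the term $p_1p_3$, define

$$a(v)=\iint_{(0,v)^2}(s\wedge t)\,d\nu\,d\nu,\qquad b(v)=\iint_{[v,1)^2}(1-s\vee t)\,d\nu\,d\nu.$$

Then $\int_0^1a(v)b(v)\,dv=A/6$. Also

$$\int_{(0,v)}t\,d\nu\le\sqrt{va(v)},\qquad\int_{[v,1)}(1-t)\,d\nu\le\sqrt{b(v)}.$$

Write $p_1$ and $p_3$ as integrals over $v\in(t_1,t_2]$ and $w\in(t_3,t_4]$. The contribution of $p_1p_3$ is at most

$$24\iint_{v<w}\Big\{\sqrt{a(v)}\,\nu([v,w))\Big\}\Big\{\sqrt{vb(w)}\,\nu\big([v,w\wedge(v+\eta))\big)\Big\}\,dv\,dw.$$

Fubini's theorem gives

$$\int_v^1\nu([v,w))^2\,dw=b(v),\qquad\int_0^wv\,\nu\big([v,w\wedge(v+\eta))\big)^2\,dv\le\eta\,a(w).$$

By the Cauchy–Schwarz inequality, the contribution is at most $24\sqrt\eta\,A/6$. □

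The next lemma is the cubic counterpart of Lemma 3.2.

**LEMMA 3.5.** *For $0<\varepsilon\le1/(2n+2)$, there is a perturbation (3.6) with*

$$\bar d\ge p_0p_4\sum_{j=1,3}y_j\big[p_j^n-1\{p_j<2\varepsilon\}-\tau_\varepsilon\big],$$

*where $\tau_\varepsilon\to0$ as $\varepsilon\downarrow0$.*

PROOF. For $s_1\le s_2\le s_3$, let

$$P(s;u)=s_1(s_3-s_1)(1-s_3)(s_1-u)(s_3-u)^2.$$

Write this as a homogeneous polynomial of degree $n$ in $(s_1,s_3-s_1,1-s_3)$. This shows that $P(s;u)=E\psi_{N_s}(u)$, where the $\psi_{ijk}$ are polynomials of degree at most $3$ and vanish for the indices excluded in (3.6).

Put $\chi^0(u)=(1-u/\varepsilon)_+$. Fix functions in $C_c^\infty(0,1)$ that are biorthogonal in $L^2(\pi)$ to $1,u,\dots,u^{n+1}$. Choose a linear combination $\chi^1$ of them so that $\chi=\chi^0+\chi^1$ is orthogonal to these powers. Then $|\chi^1(u)|\le\tau u(1-u)$ with $\tau=C\pi([0,\varepsilon])$, which tends to $0$.

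Take $\varphi_{ijk}=\psi_{ijk}(0)-\chi\psi_{ijk}$. Its integral against $dG_0$ is $0$, and its integral against each of $dG_1,\dots,dG_n$ is $\psi_{ijk}(0)$. Therefore

$$d(s;t)=E[\psi_{N_s}(0)1\{N_t=0\}]-\chi^0(t)P(s;t)-\chi^1(t)P(s;t).\tag{3.7}$$

The polynomial $P(s;t)$ contains all three differences between $s_1$, $s_3$ and $t$ as factors. So the last term of (3.7) has absolute value at most $\tau p_0p_4(y_1+y_3)$.

For $t\ge s_1$, the first term of (3.7) vanishes and the second is nonnegative. For $t=t_1$, conditioning on $N_t=0$ shows that these two terms sum to

$$p_4y_1(t_4-t_1)^2\big[(1-p_0)^{n-6}p_1-\chi^0(p_0)(p_0+p_1)\big].$$

If $p_0\ge\varepsilon$, the bracket is at least $p_1^{n-5}$. If $p_0<\varepsilon$, it is at least

$$p_0\big[p_1(\varepsilon^{-1}-n)-1\big]\ge p_0\big[p_1-1\{p_1<2\varepsilon\}\big].$$

Since $p_1\le t_4-t_1\le1$, it follows that

$$\bar d\ge p_0p_4\big\{y_1[p_1^n-1\{p_1<2\varepsilon\}]-4\tau(y_1+y_3)\big\}.$$

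Repeat the construction with $u$ replaced by $1-u$, and add the two perturbations. □

PROOF OF THEOREM 2.2(a). By Theorem 2.1, an admissible estimator satisfies (2.1). Suppose that $(f_i)$ is not an arithmetic progression, and take $\Phi_1,\Phi_2$ from Lemma 3.3.

Define $\varphi_{a,a+b,a+b}$ and $\varphi_{a,a,a+b}$ to be the coefficients of $x^{abc}$ in $\Phi_1$ and $\Phi_2$, respectively, divided by $n!/(a!b!c!)$. Put $\varphi_{ijk}=0$ for three distinct indices. Then, for $x=(s,t-s,1-t)$,

$$d(s,t,t;s)=L_1\Phi_1,\qquad d(s,s,t;t)=L_2\Phi_2,\qquad d(s,t,t;t)=d(s,s,t;s)=0.$$

The multinomial probabilities are polynomials in $p_0,\dots,p_4$, and the $\varphi_{ijk}$ vanish near $0$ and $1$. Hence $g=\bar d/(p_0p_4)$ is smooth on the closed simplex. Regard it as a function of $(p_1,p_2,p_3)$ with $p_0$ fixed. The last display gives

$$g(p_1,0,0)=g(0,0,p_3)=0,\qquad g(0,p_2,0)\ge p_2.$$

The mixed second derivatives of $g$ are bounded. So $g$ differs from the sum of these three values by $O(p_1p_2+p_1p_3+p_2p_3)$, and

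$$\bar d\ge p_0p_4\big[p_2-C_3(y_1+y_3)\big].$$

Choose $\eta$ with $5(C_3+1)\sqrt\eta\le1/8$, and put $K=(C_3+1)\eta^{-n}$. Then choose $\varepsilon$ in Lemma 3.5 with $K\tau_\varepsilon\le1$ and $5K\sqrt{2\varepsilon}\le1/8$. Add $K$ times the perturbation of that lemma to the present one. The resulting $Z$ has

$$\bar d\ge p_0p_2p_4-p_0p_4\sum_{j=1,3}y_j\big[(C_3+1)1\{p_j<\eta\}+K1\{p_j<2\varepsilon\}\big].$$

By Lemma 3.4, $M[\bar d]\ge A/2$.

Since $I$ is bounded, $\|Z\|\le C\sum_{i<j}D_iD_j$. For $1\le i<j<n$, the event $N_{t_1}=N_{t_2}=i$, $N_{t_3}=N_{t_4}=j$ has probability at most $n^3p_0p_2p_4$. Thus $ED_i^2D_j^2\le n^3A$, and $E\|Z\|^2\le CA$. Moreover, $A>0$ whenever $F$ has at least three support points. So (3.2) contradicts admissibility.

Therefore $f_i=(i+\alpha)/(n-1+\alpha+\beta)$ for some $\alpha,\beta$, with a positive denominator. Since $f_1>0$ and $f_{n-2}<1$, both parameters exceed $-1$. It follows that $z_i$ is proportional to $\Gamma(i+\alpha)\Gamma(n-i+\beta)$. Hence $dG_i=g_i^{\alpha,\beta}d\Lambda$, where $d\Lambda$ is a constant multiple of $u^{-\alpha}(1-u)^{-\beta}d\pi$. The identities $\int dG_i=1$ are equivalent to (2.4) for $0\le k\le n-2$. □

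PROOF OF THEOREM 2.2(b). Fix points $v_1<\dots<v_k$ in $I$, with $2\le k\le n$. A law with this support is described by its cumulative probabilities $0=t_0<t_1<\dots<t_k=1$. Its qf is $v_1+\sum_{j<k}(v_{j+1}-v_j)Q_{t_j}$.

Consider a sample containing each $v_j$ exactly $n_j\ge1$ times. After division by $\prod_j(t_j-t_{j-1})$, its likelihood is a polynomial $g$ of degree $n-k$. Under the prior density $\rho_0=t_1^\alpha(1-t_{k-1})^\beta$, the posterior density of $t_j$ is $g_{i_j}^{\alpha,\beta}$, where $i_j=n_1+\dots+n_j$.

The prior can be changed so that each of these posterior densities is multiplied by $\kappa$. For $k=2$, take $\rho=\kappa\rho_0$. For $k\ge3$, fix $j$, write $u=t_j$, and let $y$ denote the other $k-2$ free coordinates. Choose a nondegenerate closed box $B$ with $U\times B$ inside the open simplex. For each monomial $y^e$ of degree at most $n-k$,

$$\int y^e\rho_0(u,y)\,dy=u^\alpha(1-u)^\beta m_e(u),$$

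where $m_e$ is a polynomial of degree at most $n-2$. Let $\zeta_e$ be bounded functions supported on $B$ and biorthogonal to these monomials. Put

$$\rho_j(u,y)=[\kappa(u)-1]u^\alpha(1-u)^\beta\sum_em_e(u)\zeta_e(y).$$

Then $\int g\rho_j\,dy=(\kappa-1)\int g\rho_0\,dy$, while (2.4) gives $\int g\rho_j\,du=0$ for every $y$. So $\rho=\rho_0+\sum_{j=1}^{k-1}\rho_j$ has the required posterior marginals. It is positive if $\eta$ is small. Under $\rho$, the posterior mean of the qf is (2.3).

Now let $T$ have no larger risk than (2.3). Point masses force $T=\hat Q$ on constant samples. Assume that equality holds on all samples with fewer than $k$ distinct values. On the support $\{v_1,\dots,v_k\}$, divide the risk difference by $\prod_j(t_j-t_{j-1})$ and integrate against $\rho$. The result is a combination, with positive coefficients, of the values of $\|T-\hat Q\|^2$ at the samples containing all $k$ points. It is nonpositive, so these values vanish. Induction on $k$ gives $T=\hat Q$. □

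The next proof uses the entropy-minimizing property of product rescalings with given marginals [Csiszár (1975)].

PROOF OF THEOREM 2.3. The estimator $\hat Q^B$ satisfies $\mathrm W_3$, and it is admissible by Theorem 2.2(b).

Conversely, let $\hat Q$ be admissible. Either $\mathrm W_3$ or (2.5) implies that $r=1$ and $m=n$. Theorem 2.1 then gives $dG_i=c_ib_i\,d\pi$ with $c_i>0$. Put

$$S=\sum_ic_ib_i,\qquad k_i=\frac{c_ib_i}S,\qquad d\lambda=\frac{S\,d\pi}{n-1}.$$

Then $\int k_i\,d\lambda=1/(n-1)$, and the cdf of $\lambda$ is $\sum_j(j-1)w_j/(n-1)$.

Let $y(v)$ be the qf of $\lambda$, and let $\mathrm{kl}(v,y)$ be the Kullback–Leibler divergence between Bernoulli laws with means $v$ and $y$. Jensen's inequality gives

$$\log S(y(v))\ge\sum_ib_i(v)\log c_i-(n-2)\,\mathrm{kl}(v,y(v)).$$

Integrating over $v$, and using $\int_0^1b_i=1/(n-1)$, yields

$$\int\sum_ik_i\log\frac{k_i}{b_i}\,d\lambda=\frac{\sum_i\log c_i}{n-1}-\int\log S\,d\lambda\le(n-2)\int_0^1\mathrm{kl}(v,y(v))\,dv.\tag{3.8}$$

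Under $\mathrm W_3$, the measure $\lambda$ is uniform and the right side of (3.8) vanishes. Thus $k_i=b_i$, which proves (a).

Under (2.5), the bound on the cdf of $\lambda$ is immediate, and $0\le y(v)-(1-1/n)v\le1/n$. Bounding the divergence by the largest log likelihood ratio and by the chi-square distance gives

$$\mathrm{kl}(v,y(v))\le\frac1{n-1}\min\Big\{1,\frac1{nv(1-v)}\Big\}.$$

The integral of this bound is at most $2(1+\log n)/[n(n-1)]$. Part (b) now follows from (3.8). □

Let $E_0,E_1,\dots$ be independent standard exponential variables, and let $\zeta$ be an independent standard normal variable.

**LEMMA 3.6.** *Let $Y=\sum k_iE_i$ be a finite sum with $|k|^2=\sum k_i^2>0$. For every real $y$ and every $x>0$,*

$$P(|Y-y|\le x)^2\le\frac{2x}{|k|},\qquad P(|Y-y|>x)\ge\frac1{16}P\Big(|\zeta|>\frac{2x}{|k|}\Big).$$

PROOF. Let $Y^*$ be an independent copy of $Y$. The Laplace law is a normal scale mixture, so $Y-Y^*$ is distributed as $|k|\zeta\sqrt{2W}$, where $W=\sum k_i^2E_i/|k|^2$. Convexity gives $EW^{-1/2}\le\sqrt\pi$, and the Paley–Zygmund inequality gives $P(W\ge1/2)\ge1/8$. The two assertions follow from

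$$P(|Y-y|\le x)^2\le P(|Y-Y^*|\le2x),\qquad P(|Y-Y^*|>2x)\le2P(|Y-y|>x).\quad\square$$

PROOF OF THEOREM 2.4. Represent the uniform spacings as $E_i/S_n$, with $S_n=E_0+\dots+E_n$.

(a) If $r=m$, then $\hat q_n=0$ and there is nothing to prove. Otherwise (2.1) gives, on $U$,

$$\hat q_n(u)=\frac n{S_n}\gamma(u)Y(u),\qquad Y(u)=\sum_{r\le i<m}k_i(u)E_i.$$

Here $\gamma\ge0$ is nonrandom, and $k(u)$ is the probability vector proportional to $(\xi_i(u)/z_i)_i$.

These vectors form an exponential family in $\log[u/(1-u)]$. Their mean $\mu(u)$ and variance $\sigma^2(u)$ therefore satisfy $\mu'=\sigma^2/[u(1-u)]\ge4\sigma^2$. Since $\mu$ varies by at most $n$, the set

$$U_n=\{u\in U:\sigma^2(u)\le n/(2|U|)\}$$

has measure at least $|U|/2$. The Chebyshev and Cauchy–Schwarz inequalities give

$$\sum_{|i-\mu|\le2\sigma}k_i^2\ge\frac9{16(4\sigma+1)}.\tag{3.9}$$

Put $\delta_n=cn^{-1/4}\sqrt{\log n}$, and suppose that the assertion fails. Since $S_n/n=1+O_p(n^{-1/2})$, along a subsequence the event $\sup_U|\gamma Y-1|\le2\delta_n$ has probability at least some $p>0$.

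Markov's inequality gives $\gamma\ge p/2$ on $U$. Lemma 3.6 then gives $\sup_U|k|=O(\delta_n)$. Since $Y(u)$ has mean $1$ and variance $|k(u)|^2$, it follows that $\gamma\to1$ uniformly. Hence, for large $n$ in the subsequence,

$$P\Big(\sup_U|Y-1/\gamma|\le3\delta_n\Big)\ge p.\tag{3.10}$$

By (3.9), $\sigma^2\ge c'n/\log^2n$ on $U$. So $\mu(U_n)$ has measure at least $2c'|U|n/\log^2n$. For large $n$, there are therefore at least $n^{1/5}$ points $u_j\in U_n$ whose values $\mu(u_j)$ are more than $2n^{3/4}$ apart.

Let $Y_j$ be the part of $Y(u_j)$ with $|i-\mu(u_j)|\le n^{3/4}$. The $Y_j$ are independent. By Chebyshev's inequality the omitted weights sum to $O(n^{-1/2})$, so

$$\max_j|Y(u_j)-Y_j|=O_p(n^{-1/2}\log n).$$

By (3.9), the coefficients of $Y_j$ have norm at least $c_Un^{-1/4}$, where $c_U>0$ depends only on $U$. If $c/c_U$ is small enough, Lemma 3.6 gives $P(|Y_j-1/\gamma(u_j)|>4\delta_n)\ge n^{-1/10}$ for large $n$. The probability in (3.10) is then at most $\exp(-n^{1/10})+o(1)$, a contradiction.

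(b) All bounds here are uniform in $u\in U$. The weights $b_i(u)$ with $|i-nu|>\sqrt n\log n$ sum to $O(n^{-K})$ for every $K$, and the sample range is $O_p(\sqrt n)$. For the other indices, the Lipschitz condition gives

$$D_i=\big[q(u)+O_p(n^{-1/2}\log n)\big]E_i/S_n.$$

It therefore suffices to bound $\sum_ib_i(u)(E_i-1)$.

Both $\max_ib_i(u)$ and $\sum_ib_i(u)^2$ are $O(n^{-1/2})$. Bernstein's inequality and a union bound show that the maximum of the absolute sum over a grid of mesh $n^{-2}$ is $O_p(n^{-1/4}\sqrt{\log n})$. Finally, $\sum_i|b_i'|\le2n$ and $\max_iE_i=O_p(\log n)$, so the variation between grid points is negligible. □
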